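# Global Convergence and a Sharp Damping Threshold for Collocation Training of Production–Rate ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint collocation can correct a decay rate that is too large for shooting to detect. Convergence of the resulting Levenberg–Marquardt iteration is known for one scalar equation on one interval, from overestimated rates and with sufficiently small damping. We prove convergence for coupled nonlinear production–rate systems, training all log rates together with a linear production layer. The result holds from every vector of positive initial rates and for every fixed positive damping, provided the parameters are identifiable and the observations are sufficiently dense and accurate. Overestimation adds only the logarithm of the largest rate ratio to the iteration bound. For scalar decay on an arbitrary mesh, we also find the exact damping threshold for leaving the stiff regime in logarithmically many steps. Above it, the two stage Radau iteration sends every sufficiently large initial rate to infinity, although its first step reduces that rate.

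## 1 Introduction

A neural ODE fits a parameterized vector field

$$\frac{du}{dt}=f(u)$$

to observations of a trajectory (Chen et al., 2018). When a candidate field has a very fast decay rate, its solution barely depends on that rate. Shooting therefore receives almost no information with which to correct it (Fronk & Petzold, 2025).

Chuharski et al. (2027) address this difficulty by applying Levenberg–Marquardt (LM) steps jointly to the parameters and a collocation trajectory. They analyze $u'=-au$ on one interval of the two stage Radau IIA method. Their Proposition 2 shows that, for every fixed positive damping, the first log rate correction has a negative limit as $a\to\infty$. Their Proposition 3 shows that, for sufficiently small damping, full steps converge from every $a_0\ge a_{\rm fit}$, where $a_{\rm fit}$ is the rate of the discrete fit. Accuracy $\delta$ takes at most $\log(a_0/a_{\rm fit})+2\log_2(1/\delta)+C$ steps. They leave open the extension to neural vector fields and refined meshes.

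Two questions follow. Does convergence survive when many intervals share the parameters, the residual need not vanish, and several wrong rates interact? And does the correction persist at every damping for which the first step succeeds?

We answer the first question positively for production–rate systems with constant rates and a trainable linear production layer (Theorem 1). The result allows any number of Radau stages, subdivided nonuniform meshes, small observation errors, and any mixture of underestimated and overestimated rates. The damping need not be small.

The answer to the second question is negative. For scalar decay, the correction persists exactly when the damping is at most an explicit number determined by the data and two weights (Theorem 2).

## 2 Related Work

Simultaneous estimation with states initialized from observations goes back to Bock (1983). Bonilla et al. (2010) use measured states to initialize estimation in parameter-affine models, and Baumgärtner et al. (2023) compare the local convergence of Gauss–Newton single and multiple shooting. Shapovalova & Tsay (2025) apply simultaneous collocation to neural ODEs. Dattner & Klaassen (2015) study identifiability and direct estimation for systems that are linear in their parameters.

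The closest results are the two propositions of Chuharski et al. (2027). We use their residuals, initialization and full step iteration. We also borrow their comparison step, which lowers a log rate by one and leaves the trajectory fixed.

Two further ideas come from optimization. Our Lyapunov function adapts the distance argument for Bregman proximal methods (Chen & Teboulle, 1993). The infinite rate limit of the iteration turns out to be a proximal version of reweighted least squares for a logarithmic penalty. This reweighting underlies FOCUSS (Gorodnitsky & Rao, 1997), and the thresholding effect of logarithmic penalties is well known (Malioutov & Aravkin, 2013). Here the quantity driven to zero is the collocation trajectory.

## 3 Method

### 3.1 Production–Rate Parameterization

For $j=1,\dots,d$, let

$$f_j(u)=P_{\theta,j}(u)-a_ju_j,\qquad P_{\theta,j}(u)=P_j^0(u)+\theta_j\cdot\phi_j(u),\qquad a_j=e^{\beta_j}.\tag{1}$$

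We train $\beta$ and $\theta$, and we allow $\theta$ to be empty. The fixed maps $P^0$ and $\phi_j$ are $C^2$ on $\mathbb R^d$, with bounded first and second derivatives. Examples of features $\phi_j$ are linear functions and the frozen hidden layers of a tanh network.

Fix a number of stages $\nu\ge1$. Let $u\in C^{\nu+1}([0,T])$ solve the system with parameters $\theta_*$ and $a_*\in(0,\infty)^d$. We assume:

**(I)** For each $j$, the function $u_j(t)$ and the entries of $\phi_j(u(t))$ are linearly independent on $[0,T]$.

This condition is necessary for recovery. If it fails, a perturbation of $(a_j,\theta_j)$ produces the same trajectory.

### 3.2 Training

Take a mesh $0=t_0<\dots<t_M=T$ with largest width $h$ and widths $\omega_ih$, where $\omega_i\ge\omega_->0$. Observations $y_i$ are available for $i$ in a set $\mathcal O$ containing $0$ and $M$. Consecutive elements of $\mathcal O$ differ by at most $J$.

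Let $A$ be the $\nu$ stage Radau IIA matrix. The trajectory variables $X=(k,x)$ are the stage increments $k_i$ and mesh states $x_i$, for $1\le i\le M$. We fix $x_0=y_0$. In each coordinate, the stage states are $V_i=x_{i-1}\mathbf 1+Ak_i$. The residual $r$ consists of

$$W\big(k_i-\omega_ihf(V_i)\big),\qquad \sqrt{w_c}\,(x_i-V_{i\nu}),\qquad \sqrt{w_d}\,(x_i-y_i)\quad(i\in\mathcal O),\tag{2}$$

where $W$ is positive diagonal and $w_c,w_d>0$.

Initialize $x$ by linear interpolation of the observations, and set $k_i=(x_i-x_{i-1})\mathbf 1$. Step $n$ adds to $(X,\theta,\beta)$ the minimizer of

$$|r+r'v|^2+\mu_n|v|^2.\tag{3}$$

Every step is taken in full, and the trajectory is never reset.

### 3.3 Convergence Analysis

**Theorem 1.** *Fix a system satisfying (I), the numbers $\nu,\omega_-,J$, the residual weights, and a bound on $|\theta_0-\theta_*|$. Fix any $0\le\mu_-\le\mu_+<\infty$, with $\mu_->0$ unless $\theta$ is empty. There are $h_0,\varepsilon_0,C>0$ with the following property.*

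*Suppose $h\le h_0$ and $|y_i-u(t_i)|\le\varepsilon h$ for $i\in\mathcal O$, with $0\le\varepsilon\le\varepsilon_0$. For every $a_0\in(0,\infty)^d$ and every sequence $\mu_n\in[\mu_-,\mu_+]$, the iteration is well defined and converges to a strict local minimizer of $|r|^2$. The limit is independent of $a_0$, $\theta_0$ and the damping sequence. Its parameters satisfy*

$$|\widehat a-a_*|+|\widehat\theta-\theta_*|\le C(\varepsilon+h^\nu).$$

*Put $\chi=1+h^{-1}\sup_n\mu_n$. For $0<\delta\le1$, we have $|a_n-\widehat a|+|\theta_n-\widehat\theta|\le\delta$ whenever*

$$n\ge\max_j\log^+\frac{a_{0,j}}{a_{*,j}}+C\chi\left(\max_j\frac{a_{*,j}}{a_{0,j}}+\log\frac1{h\delta}\right).\tag{4}$$

None of the constants depends on $a_0$. The mesh must resolve the true trajectory, while the candidate can be arbitrarily stiff on that mesh.

The constants are also uniform over meshes with the same $\omega_-$ and $J$. If the observation gaps have bounded ratios, this includes all meshes obtained by splitting each gap into a capped number of equal parts, as in capped adaptive refinement.

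Theorem 1 fixes the damping range before choosing the observation spacing. The next result shows that some relation between the two is necessary.

**Theorem 2.** *Let $d=1$ and $f(u)=-au$. Fix any mesh, number of stages, residual weights and positive observations, and use constant damping $\mu>0$. Define*

$$w=\frac{w_cw_d}{w_c+w_d},\qquad \mu_{\rm crit}=\frac w4\sum_{i\in\mathcal O\setminus\{0\}}y_i^2,\qquad s_n=ha_n.$$

*There are $\bar s,c,C>0$ such that the following hold for all sufficiently large $s_0$.*

*(a) If $\mu\le\mu_{\rm crit}$, then $|\log s_n-\log s_0+n|\le C$ up to and including the first $n$ with $s_n<\bar s$. That index is therefore $\log s_0+O(1)$.*

*(b) If $\mu>\mu_{\rm crit}$, then $s_n\ge cs_0$ for all $n\le cs_0$. If also $\nu$ is even and two adjacent mesh points are observed, then $s_{n+1}-s_n$ converges to a positive constant. In particular, $a_n\to\infty$.*

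The threshold does not depend on the stage weights, the number of stages, or the unobserved mesh points.

In the one interval, two stage setting of Chuharski et al., $y_1=y_0e^{-ha_*}$ and

$$\mu_{\rm crit}=\tfrac14wy_0^2e^{-2ha_*}.$$

The damping bound in their Proposition 3 cannot exceed this value. For example, take $y_0=1$, $y_1=1/2$ and $w_c=w_d=1$. Every $\mu>1/32$ then causes divergence from sufficiently large initial rates, although their Proposition 2 guarantees that the first step reduces both the rate and the objective.

Both theorems are proved in Appendix A.

## 4 Discussion

At a very large rate, an LM step can reduce the stage residual by lowering the rate or by shrinking the stage states. Damping penalizes the first option, and the observations penalize the second. Theorem 2 locates the exact balance. Denser observations raise the threshold, and Theorem 1 shows that they also give convergence for coupled systems.

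**Limitations.** Theorem 1 does not treat trainable hidden layers, state-dependent rates, or weights that change with $h$. The question for general neural vector fields thus remains open. The theorem needs a fine mesh, so it does not replace the earlier small damping result on one coarse interval. Theorem 2(a) concerns escape from the stiff regime and does not assert subsequent convergence. We report no numerical experiments.

# Appendix

## A Analysis of Training

Sections A.1–A.5 prove Theorem 1. We reduce a joint step to perturbed scalar steps, bound the trajectory error, and construct a Lyapunov function for each coordinate. Sections A.6–A.7 prove Theorem 2.

We use these standard properties of Radau IIA (Hairer & Wanner, 1996, Chapter IV):

- It is a collocation method with nodes $c_\ell$, last node $c_\nu=1$, and stage order $\nu$.
- The matrices $A$ and $I+sA$, for $s\ge0$, are invertible.
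- Its stability function $\mathcal R(z)=e_\nu^\top(I-zA)^{-1}\mathbf 1$ is the $(\nu-1,\nu)$ Padé approximant of $e^z$.

In particular,

$$|\mathcal R(-s)|<1\quad(s>0),\qquad e_\nu^\top A^{-1}\mathbf 1=\lim_{s\to\infty}s\mathcal R(-s)=(-1)^{\nu-1}\nu.\tag{5}$$

### A.1 A uniform bound for the linearized residual

For mesh vectors, use $\|v\|^2=M^{-1}\sum_i|v_i|^2$ and the associated inner product. Note that $M\asymp h^{-1}$. After dividing (3) by $M$, the trajectory has damping $\mu$ and the parameters have damping

$$m=\mu/M,\qquad m\le Ch,\qquad m\le C\chi h^2.$$

Constants $c,C>0$ depend only on the quantities fixed in Theorem 1. Set $\vartheta=\varepsilon+h^{1/8}$. We choose $h_0$ and $\varepsilon_0$ last, so $\vartheta$ is as small as needed.

Define $\bar X$ by $\bar x_i=u(t_i)$ for $i\ge1$ and $\bar k_{i\ell}=\omega_ih\,u'(t_{i-1}+c_\ell\omega_ih)$. By the stage order, its stage states $\bar V$ differ from the exact ones by $O(\varepsilon h+h^{\nu+1})$. Hence

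$$\|r(\bar X,\theta_*,\log a_*)\|\le Ch(\varepsilon+h^\nu).\tag{6}$$

We usually work in one coordinate and omit $j$. Write

$$\xi=X-\bar X,\qquad\zeta=\theta-\theta_*,\qquad s=ha,\qquad\sigma=ha_*.$$

Initially $\|\xi\|\le Ch$. The symbol $\phi$ denotes this coordinate's features, evaluated at the current stage states of the whole system.

For a trajectory variation $v=(k,x)$ with $x_0=0$, let

$$(Kv)_i=k_i/\omega_i,\qquad(Lv)_i=x_{i-1}\mathbf 1+Ak_i,$$

and let $Gv$ be the variation of the weighted continuity and data residuals. These operators are uniformly bounded. We absorb $\omega_i$ into $W$, so the stage residual is $W(KX-hP_\theta+sV)$.

Our induction hypothesis will be

$$\|\xi\|\le h^{1/4},\qquad|\zeta|\le h^{-1/8}\qquad\text{in every coordinate.}\tag{H}$$

**Lemma 1.** *Under (H), for all $s\ge0$, all $v$ and all $\gamma\in\mathbb R$,*

$$\|v\|+\frac{|\gamma|}{1+s}\le C\left(\frac{\|(K+sL)v+\gamma V\|}{1+s}+\|Gv\|\right).\tag{7}$$

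*For $s\le1$ and every coefficient vector $\alpha$,*

$$\|v\|+|\gamma|+|\alpha|\le C\big(\|(K+sL)v+\gamma V+\alpha\cdot\phi\|+\|Gv\|\big).\tag{8}$$

*Proof.* Let $z$ be a stage vector that is constant on each observation interval. We claim that

$$\|v\|+\|z\|\le C\left(\Big\|\frac{K+sL}{1+s}v+z\Big\|+\|Gv\|\right).\tag{9}$$

On one observation interval, consider the linear map taking $(v,z)$ to these stage rows, the continuity rows, and the two endpoint values of $x$. It involves at most $J$ mesh intervals. It depends continuously on $s\in[0,\infty]$ and $\omega_i\in[\omega_-,1]$. We check that its kernel is trivial.

- For $0<s<\infty$, put $z'=(1+s)z/s$. On the kernel, $x_i+z'=\mathcal R(-\omega_is)(x_{i-1}+z')$. Both endpoint values of $x$ vanish, so (5) gives $z'=0$.
- For $s=0$, we have $x_i-x_{i-1}=-\omega_iz$, which gives $z=0$.
- For $s=\infty$, all stage values equal $-z$. The last one equals the zero endpoint value, so $z=0$.

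In each case $v=0$ follows. Compactness and summation over observation intervals prove (9).

Now $V$ and $\phi$ are within $Ch^{1/4}$ of piecewise constant samples of $u_j$ and $\phi_j(u)$. By (I), the Gram matrix of these samples is uniformly positive definite for small $h$. Apply (9) to their linear combinations and absorb the approximation error. ∎

### A.2 Separating the coordinates

A superscript $+$ denotes the next iterate, and a prefix $\delta$ denotes an increment. Put $p=\delta\beta$, so that $s^+=se^p$, and define

$$D=s(1+p)-\sigma,\qquad N=\|\xi\|+\sqrt h.$$

Let $\rho$ be the unweighted linearized stage residual at the minimizer of (3). Let $g$ be the new weighted continuity and data residual.

**Lemma 2.** *Under (H), the step is unique. In each coordinate,*

$$\rho=(K+sL)\xi^++DV-h\zeta^+\!\cdot\phi-(s-\sigma)L\xi+O(\vartheta h),\qquad g=G\xi^++O(\vartheta h),\tag{10}$$

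$$\langle W^2\rho,(K+sL)v\rangle+\langle g,Gv\rangle+\mu\langle\delta\xi,v\rangle=O(\vartheta h)\|v\|\quad\text{for all }v,\tag{11}$$

$$mp=-s\langle W^2\rho,V\rangle,\qquad m\,\delta\zeta=h\langle W^2\rho,\phi\rangle.\tag{12}$$

*Moreover, $|\delta\zeta|\le C\|\rho\|$ and*

$$\|\delta\xi\|+\|g\|+(1+s)\|\rho\|+\frac{s|1+p|}{1+s}+s\|V^++pV\|\le CN.\tag{13}$$

*Proof.* The exact expression in coordinate $j$ is

$$\rho_j=KX_j^++s_j(V_j^++p_jV_j)-h\big[P_{\theta^+}(V)+P_\theta'(V)\delta V\big]_j.\tag{14}$$

The normal equations for $\beta_j$ and $\theta_j$ are (12). If $\theta$ is nonempty, then $m\ge ch$, so $|\delta\zeta|\le C\|\rho\|$.

Compare with the step having $\delta X=0$, $\delta\theta=0$ and all $p_j=-1$. It removes every term containing $s_j$ from (14). Thus $\|\rho\|+\|g\|\le Ch^{1/4}$ in all coordinates.

Apply (7) with $v=\delta X_j$ and $\gamma=s_j(1+p_j)$, and sum over $j$. Since $h|P_\theta'|\le Ch^{7/8}$,

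$$\|\delta X\|\le Ch^{1/4}+Ch^{7/8}\|\delta X\|.$$

Hence $\|\delta X\|\le Ch^{1/4}$. If $\mu=0$, then $\theta$ is empty, and the homogeneous version of this estimate and (7) show that the Jacobian is injective. This proves uniqueness.

In (14), write $P_{\theta^+}(V)=P_{\theta_*}(V)+\zeta^+\cdot\phi$. The terms $h(P_{\theta_*}(V)-P_{\theta_*}(\bar V))$ and $hP'_\theta\delta V$ are $O(h^{9/8})$. Together with (6), this gives (10). The coupling term $hL^*(P'_\theta)^\top W^2\rho$ in the trajectory normal equations is also $O(h^{9/8})$, which gives (11).

A coarser consequence of (14) is

$$\rho=K\xi^++s(V^++pV)+O(\sqrt h).\tag{15}$$

Thus $(K+sL)\delta\xi+s(1+p)V=\rho+O(N)$, while $G\delta\xi=g+O(N)$. By (7),

$$\|\delta\xi\|+\frac{s|1+p|}{1+s}\le C(\|\rho\|+\|g\|+N).$$

Take $v=\delta\xi$ in (11), and use the first equation of (12) multiplied by $1+p$. Since $mp(1+p)\ge-Ch$,

$$\|W\rho\|^2+\|g\|^2\le CN(\|\rho\|+\|g\|+N).$$

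Therefore $\|\rho\|+\|g\|\le CN$. Varying only $k$ in (11) improves the first bound to $(1+s)\|\rho\|\le CN$, because $|(\omega_i^{-1}I+sA)^{-1}|\le C/(1+s)$. The last term of (13) is bounded using (15). ∎

### A.3 Control of the trajectory

The rate can remain large for arbitrarily many steps. We must show that trajectory errors do not accumulate during that time.

**Lemma 3.** *There is a constant $s_\circ\in(0,1]$ for which the following hold for steps taken under (H).*

*(i) If $s\le s_\circ$, then $\|\xi^+\|\le\max\{\|\xi\|,C\sqrt h\}$.*

*(ii) If $s_n\ge s_\circ$ for $n_0\le n<n_1$, then $N_{n_1}\le CN_{n_0}$.*

*Proof.* (i) Put $Z=(K+sL)\xi^++s(1+p)V$. By (15), $\rho=Z+O(s\|\xi\|+\sqrt h)$. By (7), $\|\xi^+\|\le C(\|Z\|+\|G\xi^+\|)$. Taking $v=\xi^+$ in (11) and using (12) as before gives

$$c\|\xi^+\|^2+\mu\langle\delta\xi,\xi^+\rangle\le C(s^2\|\xi\|^2+h).$$

If $\|\xi^+\|\ge\|\xi\|$, the second term on the left is nonnegative. Choose $s_\circ$ with $Cs_\circ^2\le c/2$.

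(ii) By (13), $p=-1+O(h^{1/4})$ throughout the run. Hence $\sum_{n_0\le n<n_1}1/s_n\le C$.

Decompose $V=\lambda(\bar V+Y)$ with $Y\perp\bar V$. Then $\lambda=1+O(\|\xi\|)$ and $\|Y\|\le C\|\xi\|$. The last term of (13) gives

$$\lambda^+=-p\lambda+O(N/s),\qquad\|Y^+-Y\|\le CN/s.\tag{16}$$

Let $\xi_\parallel$ be the orthogonal projection of $\xi$ onto $\{v:Lv\in\mathbb R\bar V\}$. The operator $L$ has a uniformly bounded right inverse, obtained by varying only $k$. Consequently $\|\xi-\xi_\parallel\|\le C\|Y\|$. On this subspace, (7) with $V=\bar V$ and $s\to\infty$ gives $\|v\|\le C\|Gv\|$.

Write $L\xi^+_\parallel=\alpha\bar V$, where $|\alpha|\le C\|\xi_\parallel^+\|$. The vector $v=\xi_\parallel^++\alpha\xi$ satisfies $Lv=\alpha V$. Equations (11) and (12) therefore yield

$$\langle W^2\rho,Kv\rangle-\alpha mp+\langle g,Gv\rangle+\mu\langle\delta\xi,v\rangle=O(h)\|v\|.$$

Use (13) and $N\|\xi\|\le C\sqrt h$, and divide by $\|\xi_\parallel^+\|$ when it is nonzero. The result is

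$$(c+\mu)\|\xi_\parallel^+\|\le\mu\|\xi_\parallel\|+C\big(\|Y^+\|+N/s+\sqrt h\big).$$

Thus $\|\xi_\parallel^+\|\le\max\{\|\xi_\parallel\|,\,C(\|Y^+\|+N/s+\sqrt h)\}$. Combining this with (16),

$$N_n\le CN_{n_0}+C\sum_{l=n_0}^{n-1}N_l/s_l\qquad(n_0\le n\le n_1).$$

The discrete Gronwall inequality finishes the proof. ∎

There is consequently a constant $C_*$ such that

$$\|\xi_n\|\le C_*\sqrt h\tag{17}$$

whenever (H) held at all earlier steps and the earlier indices with $s\ge s_\circ$ form at most one consecutive run.

### A.4 Correction of the parameters

For one coordinate, define

$$\eta=\frac\sigma s,\qquad\psi=\eta-1-\log\eta,\qquad E=\tfrac12\big(M\|\xi\|^2+|\zeta|^2\big),\qquad\Phi=E+\psi.$$

The next lemma shows that a step either approximates the ideal log rate correction $\eta-1$ or decreases $\Phi$.

**Lemma 4.** *Assume (H), (17) and $s\le h^{1/3}$. Then $|p|\le C(1+\eta)$, and at least one of the following holds.*

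*(A) $p=\eta-1+O(\vartheta(1+\eta))$, $E^+\le C\vartheta$ and $\eta^+\le3/2$. If $\mu_->0$, then also $1/2\le\eta\le2$.*

*(B) $\Phi^+\le\Phi-(c/\chi)\min\{\Phi,1\}$.*

*In addition, $\eta>3/2$ implies $E^+\le\max\{E,C\}$, and $\mu_->0$ implies $|p|\le Cs/\sqrt h$.*

*Proof.* The last assertion follows from (12), (13) and $m\ge ch$. Put

$$R^2=\|\xi^+\|^2+h^2|\zeta^+|^2+D^2,\qquad\Delta=\vartheta h+s\sqrt h,\qquad S=\tfrac12\big(M\|\delta\xi\|^2+|\delta\zeta|^2\big).$$

By (10), $\|\rho\|\le C(R+\Delta)$. Also,

$$E^+-E+S=M\langle\delta\xi,\xi^+\rangle+\delta\zeta\cdot\zeta^+.\tag{18}$$

Take $v=\xi^+$ in (11). Multiply the equations in (12) by $D/s=p+1-\eta$ and by $\zeta^+$, respectively. Adding and applying (8) and (10) gives

$$cR^2+m\big[E^+-E+S+p(p+1-\eta)\big]\le C\Delta R.$$

Fix a sufficiently large constant $C_0\ge1$.

*Case $R\le C_0\Delta$.* The bound on $D$ gives the formula for $p$ in (A). This formula implies $\eta^+=\eta e^{-p}\le3/2$ for small $\vartheta$, uniformly in $\eta$. Furthermore, $M\|\xi^+\|^2\le C(h+s^2)\le C\vartheta$.

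If $\mu_->0$, then (12) gives $|p|\le Cs\Delta/h\le Ch^{1/6}$. The formula for $p$ now forces $1/2\le\eta\le2$. Hence $\Delta\le C\vartheta h$ and $|\zeta^+|\le C\vartheta$. If $\mu_-=0$, there is no $\zeta$. This proves (A) and the other assertions in this case.

*Case $R>C_0\Delta$.* Now $m>0$, and

$$E^+-E+S+p(p+1-\eta)\le-cR^2/m,\qquad m|p|\le CsR.\tag{19}$$

The right side of (18) is bounded in absolute value, by Lemma 2, (17) and (H). Thus $p(p+1-\eta)\le C$, which gives $|p|\le C(1+\eta)$.

We next claim that

$$p\text{ lies between }0\text{ and }\eta-1,\qquad\text{or}\qquad|p|\le Cs/\sqrt h.\tag{20}$$

Only $\mu_-=0$ needs proof. If the first alternative fails, then $p(p+1-\eta)>0$. Equations (18) and (19) give $cR^2\le\mu\|\delta\xi\|R$. So $R\le C\mu\sqrt h$, and the second part of (19) proves (20).

If $\eta>3/2$ and $E^+>E$, then (19) gives $cR^2\le m|p|\eta\le C\sigma R$. Hence $R\le Ch$. This yields $E^+\le C$, and it yields $E^+\le Ch$ when $\theta$ is empty.

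It remains to prove (B). The function $\Theta(p)=(e^{-p}-1+p)/p^2$ is decreasing, with $\Theta(0)=1/2$ and $\Theta(-1)=e-2$. Since $\psi^+-\psi=p(1-\eta)+\eta\Theta(p)p^2$, (19) gives

$$\Phi^+-\Phi\le-S-cR^2/m-\big(1-\eta\Theta(p)\big)p^2.\tag{21}$$

Suppose first that $\eta\le3/2$. We claim $\eta\Theta(p)\le4/5$. Since $|p|\le C$, this holds when $\eta$ is below a fixed constant. Otherwise $s\le Ch$, and (20) leaves three possibilities: $p\ge0$; or $-1\le p\le0$ and $\eta\le1$; or $|p|\le C\sqrt h$. The claim holds in each.

Because $s\ge ch$, $m\le C\chi h^2$ and $\mu\le\mu_+$,

$$S+R^2/m+p^2\ge\frac c\chi\big(E+(1-\eta)^2\big).$$

As $(1-\eta)^2\ge c\min\{\psi,1\}$, this proves (B).

Suppose next that $\eta>3/2$ and $|p|\le p_\circ$, where $p_\circ\le1/8$ is a small constant. Then $R\ge|D|\ge\sigma/4$, so (19) gives $\eta|p|\le CR^2/m$. For small enough $p_\circ$, the term $\eta\Theta(p)p^2$ is absorbed in (21). Hence $\Phi^+-\Phi\le-c\sigma^2/m\le-c/\chi$.

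Finally, suppose that $\eta>3/2$ and $|p|>p_\circ$. Since $s\le Ch$, we must have $\mu_-=0$, and (20) gives $p_\circ<p\le\eta-1$. The increment

$$\psi^+-\psi=p-\eta(1-e^{-p})$$

is convex in $p$. It is at most $-p_\circ/4$ at $p=p_\circ$. It is at most $\tfrac32e^{-1/2}-1<0$ at $p=\eta-1$. Thus $\psi$ decreases by a fixed amount, while $E^+\le E+Ch$. This proves (B). ∎

### A.5 Proof of Theorem 1

Each coordinate passes through the three phases below, in order. The first two may be empty, and different coordinates need not change phase together.

We prove this jointly with (H) by induction on $n$. In any history of this form, the indices with $s\ge s_\circ$ form at most one run, so (17) holds. The estimates below also give $|\zeta|^2\le C\log(1/h)$. For small $h$, these bounds imply (H) at the next step.

*Phase 1: the initial run with $\eta>3/2$.* Every step except possibly the last satisfies (B). Here $\Phi$ is bounded below by a positive constant, and initially $\Phi\le C+\eta_0$. The phase therefore lasts at most $C\chi\eta_0$ steps. During it, $E\le C$ and $\eta\le C\eta_0$. By Lemma 4, it ends with $E\le C$ and $\log s\le C\eta_0$.

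*Phase 2: the following run with $s>h^{1/3}$.* By (13), $p=-1+O(h^{1/6})$. Thus $s$ decreases geometrically and $\sum N_n/s_n\le Ch^{1/6}$. By Lemma 2, the total change in $\zeta$ is bounded, so $E\le C$.

The first relation in (16) uses only (13), so it remains valid here. It gives

$$-p\ge1+\log(\lambda^+/\lambda)-CN/s.$$

Summing shows that this phase lasts at most $\log(s_{\rm start}/h^{1/3})+C$ steps. This is at most $\log^+(a_0/a_*)+C$ if Phase 1 was empty, and at most $C\eta_0+C\log(1/h)$ otherwise.

*Phase 3: all remaining steps.* This phase starts with $s\le h^{1/3}$, $\eta\le3/2$ and $\Phi\le C\log(1/h)$.

For a step of type (A) with $\eta$ bounded by a constant, the identity $\eta e^{1-\eta}=e^{-\psi}$ gives $\psi^+=\psi-1+e^{-\psi}+O(\vartheta)$. Since $z-1+e^{-z}$ is increasing for $z\ge0$,

$$\Phi^+\le\Phi-\tfrac12\min\{\Phi,1\}+C\vartheta.\tag{22}$$

The required bound on $\eta$ is part of (A) when $\mu_->0$. When $\mu_-=0$, (17) gives $E\le C$. A step from $\eta\le3/2$ to $\eta^+>3/2$ then lands in $\{\Phi\le C_1\}$ for a fixed $C_1\ge1$. On this set $\eta$ is bounded, so (B) and (22) make it invariant. Hence $\eta$ is bounded throughout the phase.

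In both cases Lemma 4 gives $|p|\le C$. A step from $s\le h^{2/5}$ therefore stays below $h^{1/3}$. A step from $s\ge h^{2/5}$ decreases $s$, by (13). Thus $s\le h^{1/3}$ persists. By (B) and (22), so does $\Phi\le C\log(1/h)$, which closes the induction.

These two inequalities also show that $\Phi\le C\vartheta$ permanently after $C\chi\log(1/h)$ steps of this phase.

*Convergence of the coupled iteration.* Use the variables $Z=(X,h\theta,s)$ for the whole system. Write $F=\|r\|^2$ and $\bar Z=(\bar X,h\theta_*,\sigma)$. Once $\Phi\le C\vartheta$ in every coordinate, we have $|p|\le C\sqrt\vartheta$, and the iterates lie in the convex set

$$\Omega=\{\|\xi_j\|\le\sqrt h,\ \ |\zeta_j|\le1,\ \ |s_j-\sigma_j|\le\sigma_j/2\ \text{ for all }j\}.$$

On $\Omega$, $\|r\|\le C\sqrt h$. The Jacobian $\mathcal J=\partial_Zr$ is uniformly bounded above and below, by (8) and $hP'_\theta=O(h)$. The second derivative of $r$ is uniformly bounded. For its term $hP''_\theta$, this follows from $\|v\|_\infty\le\sqrt M\|v\|$.

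Hence $F$ is uniformly strongly convex on $\Omega$. By (6), its minimizer $\widehat Z$ satisfies

$$\|\widehat Z-\bar Z\|\le Ch(\varepsilon+h^\nu).$$

It is therefore interior and has the asserted parameter error. Its definition involves neither the initial parameters nor the damping.

Let $v=(\delta X,h\delta\theta,s\odot p)$. Write the damping term as $\langle v,\Lambda v\rangle$, with $\Lambda$ diagonal and $0\preceq\Lambda\preceq C\chi I$. The normal equations $\mathcal J^*(r+\mathcal Jv)=-\Lambda v$ give

$$F-\|r+\mathcal Jv\|^2=\|\mathcal Jv\|^2+2\langle v,\Lambda v\rangle,\qquad\|\nabla F\|^2\le C\chi\big(\|v\|^2+\langle v,\Lambda v\rangle\big).$$

The actual increment of $Z$ is $v+v'$, where $v'=(0,0,s\odot(e^p-1-p))$. It satisfies

$$\|v'\|\le C|p|\|v\|,\qquad|\langle r+\mathcal Jv,\mathcal Jv'\rangle|=|\langle\Lambda v,v'\rangle|\le C|p|\langle v,\Lambda v\rangle.$$

Taylor's formula now yields

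$$F^+\le\|r+\mathcal Jv\|^2+C|p|\langle v,\Lambda v\rangle+C(\sqrt h+|p|^2)\|v\|^2.$$

For small $\vartheta$, it follows that $F-F^+\ge(c/\chi)\|\nabla F\|^2$. Strong convexity gives

$$F^+-F(\widehat Z)\le(1-c/\chi)\big(F-F(\widehat Z)\big).$$

The parameter error is at most $Ch^{-1}\|Z-\widehat Z\|$. Adding the lengths of the phases proves (4). ∎

### A.6 The iteration at infinite rate

We turn to Theorem 2. The mesh and $\mu>0$ are now fixed, and we use unnormalized Euclidean norms. Describe the trajectory by $\mathcal X=(V,x)$, and put $\tau=-\delta\beta$ and $\epsilon=1/s$. The definition of the linearized stage residual becomes

$$\Big(I+\frac\epsilon{\omega_i}A^{-1}\Big)V_i^+=\tau V_i+\epsilon\rho_i+\frac\epsilon{\omega_i}A^{-1}\mathbf 1\,x_{i-1}^+.\tag{23}$$

For small $\epsilon$, use $(\rho,x^+,\tau)$ as the unknowns in (3). The objective is a positive definite quadratic whose coefficients are smooth in $(\mathcal X,\epsilon)$, including at $\epsilon=0$. Hence $\mathcal X^+$, $\rho$ and $\tau$ are smooth there. At $\epsilon=0$, we have $\rho=0$ and $V^+=\tau V$. For every $\epsilon$, $V=0$ implies $\tau=0$.

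The limiting orbit thus has $V_n=\lambda_nV_0$, where subscripts now count iterations. Write $z=(\lambda,x)$. The squared continuity and data residual is

$$Q(z)=(z-z_0)^\top H(z-z_0),\qquad H\succ0.$$

Its minimum over $x$ is $4\mu_{\rm crit}(1-\lambda)^2$. Consequently $e_1^\top H^{-1}e_1=1/(4\mu_{\rm crit})$.

Write the trajectory damping as $|\delta z|_B^2$, with $B\succ0$. If $\lambda_n\ne0$, then $z_{n+1}$ minimizes $Q(z)+|z-z_n|_B^2+\mu(\lambda/\lambda_n)^2$. Therefore

$$(H+B)(z_{n+1}-z_0)=B(z_n-z_0)-q_ne_1,\qquad q_n=\mu\lambda_{n+1}/\lambda_n^2.\tag{24}$$

Set $\mathcal E=Q+\mu\log\lambda^2$. Comparison with $z=z_n$ and the inequality $\log\tau^2\le\tau^2-1$ give

$$\mathcal E(z_{n+1})+|z_{n+1}-z_n|_B^2\le\mathcal E(z_n)\le0.\tag{25}$$

In particular, $|\lambda_n|\le1$. The $x$ rows of (24) form a stable linear recursion driven by $\lambda_n$ and $\lambda_{n+1}$, so the orbit is bounded.

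Fixed points with $\lambda\ne0$ correspond exactly to the roots of

$$\lambda(1-\lambda)=\frac\mu{4\mu_{\rm crit}}.\tag{26}$$

Let $x^\infty$ minimize $Q(0,x)$. For $i\ge1$, its entries are $w_dy_i/(w_c+w_d)$ at observed points and zero elsewhere. Put $x_0^\infty=y_0$.

**Lemma 5.** *If $\mu\le\mu_{\rm crit}$, the limiting orbit converges to the fixed point given by the larger root $\lambda_+$ of (26), and $\sum_n(\tau_n-1)$ converges. If $\mu>\mu_{\rm crit}$, it converges to $(0,x^\infty)$.*

*Proof.* Suppose $\mu\le\mu_{\rm crit}$. Define

$$\kappa_l=e_1^\top\big[(H+B)^{-1}B\big]^l(H+B)^{-1}e_1.$$

The symmetric matrix $(H+B)^{-1/2}B(H+B)^{-1/2}$ has spectrum in $(0,1)$. Hence $\kappa_l$ is positive and decreasing, and $\sum_{l\ge0}\kappa_l=e_1^\top H^{-1}e_1$.

Set $q_n=0$ for $n<0$, and let $b_n=\mu/\lambda_+-q_n$. Equations (24) and (26) give

$$\lambda_{n+1}-\lambda_+=\sum_{l\ge0}\kappa_lb_{n-l}\qquad(n\ge-1).$$

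We prove $b_n\ge0$ by induction. If this holds at all earlier indices, then $\lambda_n\ge\lambda_+$. Were $b_n<0$, we would have

$$\lambda_{n+1}-\lambda_+<\sum_{l\ge1}\kappa_lb_{n-l}\le\sum_{l\ge1}\kappa_{l-1}b_{n-l}=\lambda_n-\lambda_+.$$

This gives $q_n<\mu/\lambda_n\le\mu/\lambda_+$, a contradiction.

Thus $\lambda_n\ge\lambda_+$ for all $n$. By (25), $\sum|z_{n+1}-z_n|^2<\infty$. Every limit point is a fixed point with $\lambda\ge\lambda_+$, and there is only one. Finally, $\sum\log\tau_n=\log\lambda_+$ and $\sum(\tau_n-1)^2<\infty$, so $\sum(\tau_n-1)$ converges.

Suppose instead that $\mu>\mu_{\rm crit}$. If some $\lambda_n$ is zero, so are all later ones. Otherwise, a lower bound on $\mathcal E(z_n)$ would keep the bounded orbit away from $\lambda=0$. Then (25) would produce a fixed point, contradicting (26). Hence $\mathcal E(z_n)\to-\infty$ and $\lambda_n\to0$. In both cases the stable recursion for $x$ gives $x\to x^\infty$. ∎

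### A.7 Proof of Theorem 2

By smoothness, any fixed number of actual steps differs from the limiting orbit by $O(1/s_0)$. During those steps, $s_n\asymp s_0$.

*Part (a).* Put $\gamma=\mu/\lambda_+^2$. The derivative of the limiting map in $z$ at its fixed point is

$$(H+B+\gamma e_1e_1^\top)^{-1}(B+2\gamma e_1e_1^\top).$$

Since $\gamma e_1^\top H^{-1}e_1=(1-\lambda_+)/\lambda_+\le1$, we have $\gamma e_1e_1^\top\preceq H$. The eigenvalues therefore lie in $(0,1]$. The full limiting map preserves the direction of $V$, so its remaining eigenvalues equal one.

Choose a norm and a ball about the fixed point on which this map is $3/2$-Lipschitz. Shrink the ball so that $\tau\ge1/2$ there for all small $\epsilon$. After some fixed index $n_0$, the limiting orbit stays in the concentric ball of half the radius.

Let $d_n$ be the distance between the actual and limiting orbits. While the actual orbit is in the ball and $s_n$ is large,

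$$d_{n+1}\le\tfrac32d_n+C/s_n,\qquad s_{n+1}\le e^{-1/2}s_n.$$

Since $\tfrac32e^{-1/2}<1$, the products $s_nd_n$ are bounded independently of $s_0$. For sufficiently large $\bar s$, the actual orbit therefore stays in the ball until $s_n<\bar s$.

Its values of $\tau_n$ differ from the limiting values by $O(1/s_n)$. These errors have bounded sum. Lemma 5 now gives $\sum_{l<n}\tau_l=n+O(1)$, proving (a).

*Part (b).* At $\mathcal X^\infty=(0,x^\infty)$, the derivative of $V^+=\tau V$ vanishes, and the $x$ block is stable. In a suitable norm, locally,

$$|\mathcal X^+-\mathcal X^\infty|\le(1-c)|\mathcal X-\mathcal X^\infty|+C/s.\tag{27}$$

Fix a small $\varrho>0$. The ball of radius $\varrho$ is invariant while $s\ge C/\varrho$. For large $s_0$, Lemma 5 puts the orbit in this ball at a fixed index $n_0$, with $s_{n_0}\asymp s_0$.

Define $U=sV$ and $U_i^\infty=\omega_i^{-1}A^{-1}\mathbf 1\,x^\infty_{i-1}$. In the ball, $|\tau|\le C|V|\le C\varrho$ and $\rho=O(1/s)$. Multiplying (23) by $s^+=se^{-\tau}$ gives

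$$|U^+-U^\infty|\le C\varrho\big(1+|U-U^\infty|\big).$$

For small $\varrho$, it follows that

$$|U_n-U^\infty|\le C\varrho+2^{-(n-n_0)}|U_{n_0}-U^\infty|.\tag{28}$$

Also $|s^+-s|\le C|U|$ and $|U_{n_0}|\le C\varrho s_{n_0}$. Summing,

$$|s_n-s_{n_0}|\le C\varrho s_{n_0}+C(n-n_0).$$

Thus $s_n\ge s_{n_0}/2$ for a number of steps proportional to $s_0$. This justifies the use of the ball during those steps and proves the first assertion.

It remains to find the direction of the slow motion. Let $W_i$ be the stage weight on interval $i$. The normal equations for $V_i^+$ and $\tau$ are

$$(sI+\omega_i^{-1}A^{-\top})W_i^2\rho_i=w_c(x_i^+-V_{i\nu}^+)e_\nu-\mu A^{-\top}\delta k_i,\qquad\mu\tau=\sum_i(sW_i^2\rho_i)^\top V_i.$$

The first gives $sW_i^2\rho_i=w_cx_i^\infty e_\nu+O(\varrho)$. By (28), $U=U^\infty+O(\varrho)$ after $O(\log s_0)$ steps. The second equation and (5) then yield

$$s^+-s=(-1)^\nu\Gamma+O(\varrho),\qquad\Gamma=\frac{\nu w_c}\mu\sum_{i=1}^M\frac{x_{i-1}^\infty x_i^\infty}{\omega_i}.$$

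If two adjacent mesh points are observed, then $\Gamma>0$. For even $\nu$ and small $\varrho$, each subsequent step increases $s$ by at least $\Gamma/2$. The orbit therefore remains in the ball, and $s_n\to\infty$.

By (27), $\mathcal X_n\to\mathcal X^\infty$. The same estimates then apply eventually with arbitrarily small $\varrho$, so $s_{n+1}-s_n\to\Gamma$. ∎
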